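# Local Convex Aggregation: Minimax Rates in High Dimension under $\ell_q$ Smoothness, $1\le q<2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We find, up to constants free of $n$ and $d$, the minimax risk of estimating a function on $[0,1]^d$ whose important variables may change from point to point. Let $1\le q<2$, $d\ge\max(4,\log n)$ and $\Lambda=\log(2+n/\log 2d)$. For densities in a fixed Besov ball with smoothness $0<\beta\le1$ and integrability $q$, the coordinates being combined in $\ell_q$, the minimax $L_1$ risk is of order $\Lambda^{-1/q}$. For bounded regression functions whose gradient lies everywhere in a fixed $\ell_q$ ball, with uniform design and Gaussian noise, the minimax mean squared error is of order $\Lambda^{-2/q}$. The main step is a new entropy theorem. It implies that Boolean functions of $N$ bits with total influence at most $I\ge1$ can be learned to error $\varepsilon$ from $e^{O(I/\varepsilon)}\log 2N$ uniform examples. The best earlier exponent known to us, for fixed $\varepsilon$, is $I\log I$. Our estimators are not computationally efficient.

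## 1 Introduction

Given $n$ independent observations from an unknown density $f$ on $[0,1]^d$, we want an estimator that is close to $f$ even when the smoothness of $f$ varies over the cube. Ganti and Gray (2011) approach this problem with CAKE, a convex aggregate of kernels whose weights change with the training point. Their rates concern Hölder classes in fixed dimension. They end by asking about two kinds of heterogeneity: densities in Besov spaces, and regression functions that are sparse locally but not globally.

The two questions meet when $d$ is large. Consider the condition
$$|\nabla f(x)|_q\le L\qquad\text{for all }x .$$
For $q<2$ this is a soft form of sparsity, like an $\ell_q$ ball in linear regression. However, the large coordinates of the gradient may differ at every point, and $f$ may have interactions of every order. If we only ask that the condition hold on average over $x$, we get a Sobolev ball with integrability below two, the classical model of spatially varying smoothness. We determine how well such functions can be estimated.

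**Previous Work.** Besov density estimation in fixed dimension is treated by Donoho et al. (1996). In high dimension, minimax rates are known for linear functions in $\ell_q$ balls (Raskutti et al., 2011), and for functions of a few variables and sums of such functions (Yang & Tokdar, 2015). Liu et al. (2007) select variables by local bandwidth tests. Jeong and Ročková (2023) let the smoothness vary over boxes, with one global set of relevant variables. Kohler et al. (2022) let the relevant variables vary over finitely many polytopes, with $d$ fixed.

The closest work is in the analysis of Boolean functions. Friedgut (1998) showed that a function of total influence $I$ is close to a function of $2^{O(I)}$ variables. Austin (2016) and Benjamini et al. (2016) proved versions for Lipschitz functions and grids. At fixed accuracy, Friedgut's theorem gives metric entropy $2^{O(I^2)}\log N$ on $N$ bits. Kelman et al. (2020) proved that the spectrum concentrates on $2^{O(I\log I)}$ characters, which lowers the exponent to $I\log I$.

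The exponent $O(I)$ would follow from the Fourier entropy–influence conjecture of Friedgut and Kalai (1996). We neither use nor prove that conjecture. Singly exponential bounds are known for narrower classes, such as DNFs of given width (Lovett et al., 2020) and bounded polynomials of given degree (Eskenazis & Ivanisvili, 2022).

**Our Contributions.** Theorem 6 proves the entropy bound with exponent $O(I)$, for Boolean and bounded real-valued functions. Theorem 10 deduces the rates in the abstract, with matching lower bounds. An exponent $I\log I$ would leave a gap of a power of $\log\Lambda$.

In particular, for $1\le q<2$, uniformly consistent estimation is possible exactly when $\log d=o(n)$. This fails at $q=2$. Under the pointwise gradient condition we also show that the rate stays the same throughout $1/2<q\le1$.

The proof splits the variables into two blocks $x$ and $y$. It approximates a function by convex aggregates of simple functions of $x$, with weights that vary with $y$. This is the device behind CAKE, used here for approximation; we do not analyze the CAKE estimator itself. The new point is Lemma 3: the total approximation error, summed over all scales of complexity, is subadditive over the blocks with leading constant one.

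We borrow repeated random splitting from Bourgain and Kalai (1997) and Kelman et al. (2020). The energy increment in Lemma 1 is that of Frieze and Kannan (1999), and Lemma 4 is Friedgut's argument. The binary digit encoding is from Bourgain et al. (1992), and the random balls in Lemma 9 follow Charikar et al. (1998).

**Notation.** Norms $\|\cdot\|_p$ and inner products of functions refer to the uniform probability measure, and $|\cdot|_q$ is the $\ell_q$ norm of a vector. We put $\mathrm{clip}(s)=\min(1,\max(0,s))$ and
$$\Lambda=\log(2+n/\log 2d).$$
Constants $c,C>0$ may change from line to line and depend only on $q,\beta,L$. In Lemmas 1–3 they are absolute.

## 2 Risk of an Estimator and its Surrogate

**Definition 1.** For $1\le q<2$ and $0<\beta\le1$, the Besov class $\mathcal B_q^\beta(L)$ consists of the densities on $[0,1]^d$ with
$$\sum_{i=1}^d\int_{x,\,x+he_i\in[0,1]^d}|f(x+he_i)-f(x)|^q\,dx\le L^qh^{\beta q}\qquad(0<h<1).$$
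These densities need not be bounded. The case $\beta=q=1$ is a ball of bounded variation.

**Definition 2.** For $q>0$, consider the $C^1$ functions on $[0,1]^d$ with $|\nabla f(x)|_q\le L$ for all $x$. Let $\mathcal D_q(L)$ be the densities among them, and $\mathcal R_q(L)$ those with $|f|\le1$.

For $1\le q<2$ we have $\mathcal D_q(L)\subset\mathcal B_q^\beta(L)$. For $q<1$ the classes in Definition 2 are contained in those with $q=1$.

**Assumption 1 (A1).** We observe $X_1,\dots,X_n$, independent with density $f$.

**Assumption 2 (A2).** We observe $n$ independent copies of $(X,f(X)+\xi)$, where $X$ is uniform on $[0,1]^d$ and $\xi\sim N(0,1)$ is independent of $X$.

Our surrogate for the risk is the metric entropy $H_p(\varepsilon,\mathcal F)$, the logarithm of the least size of an $\varepsilon$-net of $\mathcal F$ in $L_p$. We take the net inside $\mathcal F$, which at most doubles the radius.

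Let $\mathcal N$ be a finite set of densities. Under A1, the minimum distance estimator over $\mathcal N$ (Yatracos, 1985; Devroye & Lugosi, 2001) satisfies
$$\mathbb E\|\hat f-f\|_1\le3\min_{g\in\mathcal N}\|g-f\|_1+C\sqrt{\log(2|\mathcal N|)/n}.\tag{1}$$
Under A2, if $f$ and the members of a finite set $\mathcal N$ are bounded by one, least squares over $\mathcal N$ satisfies the standard consequence of Bernstein's inequality
$$\mathbb E\|\hat f-f\|_2^2\le C\min_{g\in\mathcal N}\|g-f\|_2^2+C\log(2|\mathcal N|)/n.\tag{2}$$
For lower bounds we use Fano's inequality (Tsybakov, 2009). If $M$ equally likely hypotheses have pairwise Kullback–Leibler divergence at most $\kappa$, every test errs with probability at least $1-(\kappa+\log2)/\log M$.

We will bound entropy by passing to functions of independent uniform bits. For such a function $u$, let $\hat u(S)$ be its Fourier–Walsh coefficients, and let $E_Ju$ be its conditional expectation given the variables in $J$. With $z^{\oplus i}$ denoting $z$ with bit $i$ flipped, put
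$$D_iu(z)=\tfrac12\big(u(z)-u(z^{\oplus i})\big),\qquad I_q(u)=\sum_i\|D_iu\|_q^q .$$
Then $I_2(u)=\sum_S|S|\hat u(S)^2$. If $|u|\le1$, then $I_q(u)$ is nonincreasing in $q$.

We use hypercontractivity, the Poincaré inequality, and a consequence of the logarithmic Sobolev inequality (O'Donnell, 2014):
$$\sum_S(q-1)^{|S|}\hat u(S)^2\le\|u\|_q^2\qquad(1<q\le2),\tag{3}$$
$$\|u-E_Ju\|_2^2\le\sum_{i\notin J}\|D_iu\|_2^2,\qquad \|u\|_2^2\log\frac1{\mathbb P(u\ne0)}\le2I_2(u).\tag{4}$$
By martingale convergence, (4) also holds for countably many bits.

## 3 Local Convex Aggregation Method

In this section all functions depend on finitely many bits and are bounded by one in absolute value. Random functions take finitely many values.

**Definition 3.** A *dictionary of size $m$* is a nonempty set $\mathcal H$ of at most $2^m$ functions $\{0,1\}^m\to[-1,1]$, called templates. An *atom* is obtained from a template by assigning distinct variables to some of its $m$ arguments, averaging over the other arguments, and choosing a sign. The convex hull of the atoms is denoted by $\mathcal C(\mathcal H)$.

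An atom depends on at most $m$ variables. On at most $N$ variables, where $N\ge2$, the number of atoms is at most
$$2^{m+1}(N+1)^m\le e^{Cm\log N}.\tag{5}$$
The set $\mathcal C(\mathcal H)$ is symmetric. It is preserved by permutations of the variables and by every $E_J$.

**Definition 4.** The *complexity* of a random function $g$ is
$$\tau(g)=\sum_{j\ge0}e_j(g),\qquad e_j(g)=\inf_{\mathcal H\text{ of size }2^j}\mathbb E\min_{a\in\mathcal C(\mathcal H)}\|g-a\|_2^2 .$$

The numbers $e_j$ are nonincreasing and at most one. They do not change if we add idle variables, or rename the variables in a way that depends on $g$. Thus $\tau$ does not charge for identifying the relevant variables. We pay for that only once, in Lemma 5.

Now split the variables into blocks $x$ and $y$. Let $\mathcal A,\mathcal B$ be dictionaries of sizes $m_1,m_2$, and put $m=m_1m_2$. Define the *local aggregates*
$$\mathcal A^*=\{a:\ a(\cdot,y)\in\mathcal C(\mathcal A)\ \ \forall y\},\qquad \mathcal B^*=\{b:\ b(x,\cdot)\in\mathcal C(\mathcal B)\ \ \forall x\}.$$
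Both sets are convex and symmetric. They are preserved by every $E_J$ and by permutations within the blocks. We use the seminorm
$$\|u\|_{\mathcal B}=\max_{b\in\mathcal B^*}\langle u,b\rangle=\mathbb E_x\max_\varphi\mathbb E_y[u(x,y)\varphi(y)],$$
where $\varphi$ ranges over the atoms of $\mathcal B$.

The next two lemmas show that, in this seminorm, a member of $\mathcal A^*$ is specified by about $m$ variables and $m$ bits.

**Lemma 1.** *For $a\in\mathcal A^*$ and $0<\eta\le1$ there is a set $J$ of at most $Cm\eta^{-4}\log^3(2m/\eta)$ variables with $\|a-E_Ja\|_{\mathcal B}\le\eta$.*

*Proof.* **Step 1.** Suppose there are at most $N$ variables, with $N\ge2$. Fix $b\in\mathcal B^*$ and $0<\theta\le1$. We claim that some $J$ with $|J|\le Cm\theta^{-2}\log N$ satisfies
$$\langle E_Ja,E_Jb\rangle\ge\langle a,b\rangle-2\theta.\tag{6}$$

Draw independent pairs $(y_l,\alpha_l)$, $l\le k$, where $y_l$ is uniform and $\alpha_l$ is an atom of $\mathcal A$ with conditional mean $a(\cdot,y_l)$ given $y_l$. Let $J_l$ be the set of variables used by $\alpha_1,\dots,\alpha_l$, and put $\zeta_l=\alpha_l-E_{J_{l-1}}\alpha_l$.

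For each fixed draw, the $\zeta_l(x)$ are martingale differences in $x$, bounded by two. Azuma's inequality and (5) give
$$\mathbb E_x\frac1k\sum_l\zeta_l(x)b(x,y_l)\le\mathbb E_x\max_\varphi\frac1k\sum_l\zeta_l(x)\varphi(y_l)\le C\sqrt{\frac{m_2\log N}{k}} .$$
The right side is at most $\theta$ for $k=\lceil Cm_2\theta^{-2}\log N\rceil$.

Given the earlier pairs, the expectation of $\mathbb E_x[\zeta_l(x)b(x,y_l)]$ is $\langle a-E_{J_{l-1}\cup y}a,b\rangle$. Hence some set $J'$ of at most $km_1$ variables of $x$ gives $\langle a-a',b\rangle\le\theta$, where $a'=E_{J'\cup y}a\in\mathcal A^*$.

Exchanging the blocks gives a set $J''$ of at most $Cm\theta^{-2}\log N$ variables of $y$ with $\langle a',b-E_{x\cup J''}b\rangle\le\theta$. Then $J=J'\cup J''$ satisfies (6).

**Step 2.** We remove the dependence on $N$. With $\theta=\eta/(8\log_2N)$, Step 1 leaves at most $Cm\eta^{-2}\log^3N$ variables. This is at most $\sqrt N$ whenever $N\ge N_*=(C_1m/\eta^2)^4$, for a suitable absolute $C_1\ge2$.

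The pair $(E_Ja,E_Jb)$ again consists of local aggregates, now on the variables in $J$. So we can repeat Step 1, replacing $N$ by $\sqrt N$ each time, until fewer than $N_*$ variables remain. Apply it once more with $N=N_*$. The losses sum to at most $\frac\eta4\cdot\frac3{\log_2N_*}\le\eta$. Thus for every $a\in\mathcal A^*$ and $b\in\mathcal B^*$ there is $J$ with
$$|J|\le Cm\eta^{-2}\log^3(2m/\eta),\qquad\|E_Ja\|_2\ge\langle a,b\rangle-\eta.\tag{7}$$

**Step 3.** Start from $J=\emptyset$. Suppose $\|a-E_Ja\|_{\mathcal B}>\eta$. Then $u=(a-E_Ja)/2$ belongs to $\mathcal A^*$, and $\langle u,b\rangle>\eta/2$ for some $b\in\mathcal B^*$. Applying (7) with $\eta/4$ gives $J'$ with $\|E_{J'}u\|_2\ge\eta/4$. Therefore
$$\|E_{J\cup J'}a\|_2^2-\|E_Ja\|_2^2=4\|E_{J\cup J'}u\|_2^2\ge\eta^2/4 .$$
Replace $J$ by $J\cup J'$. Since $\|a\|_2\le1$, this happens at most $4/\eta^2$ times. ∎

**Lemma 2.** *On at most $N$ variables, $N\ge2$, and for $0<\eta\le1$, the set $\mathcal A^*$ has an $\eta$-net in $\|\cdot\|_{\mathcal B}$ of logarithmic size at most $Cm\eta^{-2}\log^2N$.*

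*Proof.* Let $\mathcal P\subset\mathcal A^*$ be finite, with pairwise distances greater than $\eta$. Draw common uniform points $y_1,\dots,y_k$. For each $a\in\mathcal P$, independently draw atoms $\alpha_l^a$ with conditional means $a(\cdot,y_l)$.

For $k=\lceil Cm_2\eta^{-2}\log N\rceil$, Hoeffding's inequality and (5) show that
$$\mathbb E_x\max_\varphi\Big|\frac1k\sum_l\alpha_l^a(x)\varphi(y_l)-\mathbb E_y[a(x,y)\varphi(y)]\Big|$$
has expectation at most $\eta/4$. So for some draw it is at most $\eta/2$ for at least half of the members of $\mathcal P$.

Two such members with the same list $(\alpha_l^a)_{l\le k}$ would be within distance $\eta$. Hence $|\mathcal P|\le2e^{Ckm_1\log N}$. A maximal $\mathcal P$ is the required net. ∎

**Lemma 3 (subadditivity).** *Let $g(x,y)$ be a random function, and let $X,Y$ be uniform and independent of $g$. Put $\tau_x=\tau(g(\cdot,Y))$ and $\tau_y=\tau(g(X,\cdot))$. Then*
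$$\tau(g)\le\tau_x+\tau_y+C\log(2+\tau_x+\tau_y).$$

*Proof.* In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ average over both the random function and its argument.

For $s,r\ge0$, choose nearly optimal dictionaries $\mathcal A_s$ and $\mathcal B_r$ of sizes $2^s$ and $2^r$. Projecting each section of $g$ gives random functions $a_s\in\mathcal A_s^*$ and $b_r\in\mathcal B_r^*$ with
$$\sum_s\|g-a_s\|^2\le\tau_x+1,\qquad\sum_r\|g-b_r\|^2\le\tau_y+1.\tag{8}$$

**A nested description of $g$.** Put $\eta_t=(t+1)^{-3}$. For each value of $g$ and all integers $0\le s\le t$, Lemma 1 gives a set $J_{t,s}$ of at most $C2^t(t+1)^{15}$ variables with
$$\|a_s-E_{J_{t,s}}a_s\|_{\mathcal B_{t-s}}\le\eta_t .$$

For each value of $g$, renumber the variables within each block in their order of first appearance in these sets, as $t$ increases. Apply the renumbering to $g$, $a_s$ and $b_r$. This changes neither $\tau(g)$ nor (8), and it preserves membership in $\mathcal A_s^*$ and $\mathcal B_r^*$. Afterwards $J_{t,s}\subset J_t$, where $J_t$ is the *nonrandom* set of the first $C2^t(t+1)^{16}$ variables of each block, or all of them if there are fewer.

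Apply Lemma 2 on the variables $J_t$. For functions of these variables the seminorm is the same as on the full cube, because $E_{J_t}$ preserves $\mathcal B_{t-s}^*$. We obtain a function $\tilde a_{t,s}$ of the variables $J_t$, taken from a nonrandom list of logarithmic size $C2^t(t+1)^8$, such that for every value of $g$,
$$\|a_s-\tilde a_{t,s}\|_{\mathcal B_{t-s}}\le2\eta_t.\tag{9}$$

Let $W_t$ record all $\tilde a_{t',s}$ with $s\le t'\le t$. Once $2^t$ exceeds both the number of variables and the number of values of $g$, let $W_t$ record $g$ as well. The number of values of $W_t$ has logarithm at most $C2^t(t+1)^9$.

Let $Q_t$ be conditional expectation given $W_t$ and the bits in $J_t$. These are increasing orthogonal projections, and $Q_tg=g$ for large $t$. Put $\Delta_t=Q_{t+1}-Q_t$.

**Near orthogonality.** Let $s+r=t$. The function $Q_tb_r=E_{J_t}\mathbb E[b_r\mid W_t]$ always belongs to $\mathcal B_r^*$, by convexity. So does $Q_{t+1}b_r$. Since $\Delta_t\tilde a_{t,s}=0$, inequality (9) gives
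$$|\langle\Delta_ta_s,\Delta_tb_r\rangle|=|\langle a_s-\tilde a_{t,s},\,Q_{t+1}b_r-Q_tb_r\rangle|\le4\eta_t .$$
In any real Hilbert space,
$$\|G-A\|^2+\|G-B\|^2=\|G\|^2+\|G-A-B\|^2-2\langle A,B\rangle .$$
Consequently
$$\|\Delta_tg\|^2\le\|\Delta_t(g-a_s)\|^2+\|\Delta_t(g-b_r)\|^2+8\eta_t .$$

Sum over all pairs $(s,r)$. Each $t$ occurs $t+1$ times, and the projections $\Delta_t$ are mutually orthogonal. With $v_t=\|g-Q_tg\|^2$, inequality (8) yields
$$\sum_{t\ge0}v_t=\sum_{t\ge0}(t+1)\|\Delta_tg\|^2\le\tau_x+\tau_y+C.\tag{10}$$

**Conclusion.** The possible values of $Q_tg$ form a dictionary of size $2^{j(t)}$, where
$$j(t)=t+\lceil16\log_2(t+1)\rceil+C.$$
Thus $e_j(g)\le v_t$ whenever $j\ge j(t)$.

The $v_t$ lie in $[0,1]$ and decrease to zero. Let $T$ be a nonnegative integer random variable with $\mathbb P(T>t)=v_t$. Then $e_j(g)\le\mathbb P(j(T)>j)$ for every $j$. Summing and using Jensen's inequality,
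$$\tau(g)\le\mathbb E\,j(T)\le\mathbb ET+16\log_2(1+\mathbb ET)+C .$$
Since $\mathbb ET=\sum_tv_t$, the lemma follows from (10). ∎

**Lemma 4.** *Let $1\le q<2$. If a random function $h$ satisfies $\mathbb EI_q(h)\le1$ and $\mathbb E\sum_S2^{|S|}\hat h(S)^2\le1$, then $\tau(h)\le C$.*

*Proof.* By monotonicity of $I_q$, assume $q\ge3/2$. Put $\theta=2/q-1\in(0,1)$. For an integer $k\ge1$, let $M=\lceil2^{4k/\theta}\rceil$. Let $J$ consist of the $M$ variables with largest $\|D_ih\|_q$, or all variables if there are fewer.

For $i\notin J$ we have $\|D_ih\|_q^q\le I_q(h)/M$. On the event $I_q(h)\le2^k$, inequality (3) gives
$$\sum_{|S|\le k,\ S\not\subset J}\hat h(S)^2\le2^k\sum_{i\notin J}\|D_ih\|_q^2\le2^kI_q(h)^{1+\theta}M^{-\theta}\le2^{-k}.$$
The complementary event has probability at most $2^{-k}$, and there we approximate $h$ by zero. The expected weight on sets with $|S|>k$ is also at most $2^{-k}$.

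Keep the at most $(M+1)^k$ coefficients with $S\subset J$ and $|S|\le k$. Round them to multiples of $2^{-k}(M+1)^{-k}$, and truncate the resulting polynomial to $[-1,1]$. All polynomials so obtained give a dictionary of size at most $2^{Ck^2}$. Hence $e_j(h)\le4\cdot2^{-k}$ for $j\ge Ck^2$, and $\sum_je_j(h)\le C$. ∎

**Lemma 5.** *Let $1\le q<2$ and $I\ge1$. Let $\mathcal P$ be a finite set of functions $\{0,1\}^N\to[-1,1]$ with $I_q(u)\le I$ and pairwise $L_2$ distances at least $1/2$. Then $\log|\mathcal P|\le e^{CI}\log2N$.*

*Proof.* Let $K=2^\ell$ lie in $[256I,512I)$. Draw $u$ uniformly from $\mathcal P$, and define $g$ by $\hat g(S)=e^{-|S|/K}\hat u(S)$. This is the noise operator, which averages translates of $u$. Therefore
$$|g|\le1,\qquad I_q(g)\le I,\qquad\|u-g\|_2^2\le I_2(u)/K\le1/256.$$

For $0\le i\le\ell$, obtain $g_i$ from $g$ by leaving each variable free with probability $2^{i-\ell}$, independently, and fixing the others uniformly at random. Then $g_\ell=g$. Also $\mathbb EI_q(g_0)\le I/K\le1$, and
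$$\mathbb E\sum_S2^{|S|}\hat g_0(S)^2=\mathbb E\sum_S(1+1/K)^{|S|}\hat g(S)^2\le1 .$$
Put $\sigma_i=\tau(g_i)$. Lemma 4 gives $\sigma_0\le C$.

Assign each free variable of $g_{i+1}$ to one of two blocks by a fair coin. Pad both blocks with idle variables to length $N$. A random section along either block is distributed as $g_i$. Lemma 3 therefore gives
$$\sigma_{i+1}\le2\sigma_i+C\log(2+2\sigma_i).$$
This first shows $\sigma_{i+1}\le C(1+\sigma_i)$, so $\log(2+2\sigma_i)\le C(i+1)$. It then shows
$$2^{-i-1}\sigma_{i+1}\le2^{-i}\sigma_i+C(i+1)2^{-i}.$$
The increments are summable, so $\tau(g)\le CK$.

Since $e_j(g)\le\tau(g)/(j+1)$, some dictionary $\mathcal H$ of size $m\le2^{CK}$ has expected squared error at most $1/512$. For at least half of the members of $\mathcal P$, the function $g$ is within $1/16$ of $\mathcal C(\mathcal H)$.

Every member of $\mathcal C(\mathcal H)$ is within $1/16$ of an average of 256 atoms, by sampling the atoms independently (Maurey's argument; Pisier, 1981). So half of $\mathcal P$ lies within $3/16$ of these averages, and each average serves at most one member of $\mathcal P$. The count (5) finishes the proof. ∎

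**Theorem 6.** *Let $1\le q<2$, $N\ge1$ and $\lambda\ge1$. There is a set $\mathcal N$ with $\log|\mathcal N|\le e^{C\lambda}\log2N$ such that every $u:\{0,1\}^N\to[0,1]$ satisfies*
$$\min_{v\in\mathcal N}\|u-v\|_2^2\le\frac{I_q(u)}\lambda+e^{-\lambda}.$$
*The constant $C$ depends only on $q$.*

*Proof.* Fix $\delta\in[e^{-\lambda}/2,1]$. Consider a finite set of $[0,1]$-valued functions with $I_q(u)\le2\delta\lambda$ and pairwise squared distances greater than $\delta$. Divide it into $\lceil\sqrt{2/\delta}\,\rceil$ groups, within which the means differ by at most $\sqrt{\delta/2}$. Two members of one group have $\operatorname{Var}(u-u')>\delta/2$.

We amplify this separation using independent copies. Let $k=\lceil1/\delta\rceil$. For one bit $z_0$ and blocks $z^1,\dots,z^{2k}\in\{0,1\}^N$, define
$$\Phi(u)=\cos\Big(\frac{\pi z_0}2+\sum_{l=1}^k\big(u(z^l)-u(z^{k+l})\big)\Big).$$
Then $I_q(\Phi(u))\le1+2kI_q(u)\le9\lambda$. Since $\cos s\le1-s^2/3$ for $|s|\le2$,
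$$\|\Phi(u)-\Phi(u')\|_2^2=1-\big|\mathbb Ee^{\mathrm i(u-u')}\big|^{2k}\ge1-\Big(1-\tfrac23\operatorname{Var}(u-u')\Big)^k\ge1-e^{-1/3}>\tfrac14 .$$

Apply Lemma 5 on $2kN+1$ bits to each group. The whole set has logarithmic size at most $e^{C\lambda}\log2N$. A maximal such set is a $\sqrt\delta$-net of $\{u:I_q(u)\le2\delta\lambda\}$.

Let $\mathcal N$ be the union of these nets over the powers of two in $[e^{-\lambda}/2,1]$. Given $u$, put $E=I_q(u)/\lambda+e^{-\lambda}$. If $E\ge1$, any member of $\mathcal N$ works. Otherwise use the net with $\delta\le E<2\delta$. ∎

## 4 $L_1$ Risk for Besov Densities and MSE for Locally Sparse Regression

The binary digits of a uniform point of $[0,1]^d$ are independent uniform bits. Let $D_{i,l}$ be the difference operator for the $l$th digit of $x_i$, and put
$$B(u)=\sum_{l\ge1}2^{l\beta/2}\sum_{i=1}^d\|D_{i,l}u\|_q^q .$$
Flipping that digit moves $x_i$ by $2^{-l}$. For $1\le q<2$ it follows that
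$$B(f)\le C\quad\text{for }f\in\mathcal B^\beta_q(L),\qquad B(u)\le C\int|\nabla u|_q^q\quad\text{for Lipschitz }u.\tag{11}$$
In the regression problem we take $\beta=1$.

**Lemma 7.** *Let $1\le q<2$ and $\lambda\ge1$. There is a set $\mathcal N_\lambda$ with $\log|\mathcal N_\lambda|\le e^{C\lambda}\log2d$ such that every measurable $u:[0,1]^d\to[0,1]$ satisfies*
$$\min_{v\in\mathcal N_\lambda}\|u-v\|_2^2\le2B(u)/\lambda+e^{-\lambda}.$$

*Proof.* Let $l_0\ge1$ be the least integer with $2^{l_0\beta/2}\ge\lambda$. Let $\bar u$ be the conditional expectation of $u$ given the first $l_0$ digits of each coordinate. By (4), $\|u-\bar u\|_2^2\le B(u)/\lambda$. Also $I_q(\bar u)\le B(u)$.

Apply Theorem 6 to $\bar u$ with $N=dl_0$. The two errors are orthogonal, so their squares add. ∎

**Lemma 8.** *For $1\le q<2$, $0<\beta\le1$ and $0<\varepsilon\le1$,*
$$H_1(\varepsilon,\mathcal B_q^\beta(L))\le e^{C\varepsilon^{-q}}\log2d,\qquad H_2(\varepsilon,\mathcal R_q(L))\le e^{C\varepsilon^{-q}}\log2d .$$

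*Proof.* **Densities.** Write $f=\varepsilon\sum_{j\ge0}u_j$, where $u_j=\mathrm{clip}(f/\varepsilon-j)$. At any two points,
$$\sum_j|u_j(x)-u_j(x')|=|f(x)-f(x')|/\varepsilon .$$
Since $q\ge1$, (11) gives $\sum_jB(u_j)\le K$, where $K=C\varepsilon^{-q}\ge1$. The sets $A_j=\{0<u_j<1\}$ are disjoint.

Put $M=\lceil e^K/\varepsilon\rceil$. For $j\ge M$, Markov's inequality gives $\mathbb P(u_j\ne0)\le e^{-K}$. By (4),
$$\sum_{j\ge M}\|u_j\|_2^2\le\frac2K\sum_jB(u_j)\le2 .$$
For these $j$ we use the bound $u_j\le\mathbf 1_{A_j}+u_j^2$.

For $j<M$, let $v_j$ be the member of $\mathcal N_\lambda$ nearest to $u_j$, where $\lambda=\log M\in[K,CK]$. Put $\tilde u_j=\mathbf 1\{v_j>1/2\}$. Then
$$|u_j-\tilde u_j|\le\mathbf 1_{A_j}+4(u_j-v_j)^2 .$$
Summing over all $j$,
$$\Big\|f-\varepsilon\sum_{j<M}\tilde u_j\Big\|_1\le\varepsilon\big(1+2+4(2K/\lambda+Me^{-\lambda})\big)\le15\varepsilon .$$
There are at most $|\mathcal N_\lambda|^M$ such approximations. Rescaling $\varepsilon$ proves the first bound.

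**Regression functions.** Fix $f_0\in\mathcal R_q(L)$ and $0<r\le1$. Let $f\in\mathcal R_q(L)$, and suppose $u=f-f_0$ has $\|u\|_2\le r$. For the values $a_i=2^ir/8\le2$, $i\ge0$, put $u_i^\pm=\mathrm{clip}(\pm u/a_i-1)$. Then
$$\Big|u-\sum_ia_i(u_i^+-u_i^-)\Big|\le r/8 .$$
The gradient of $u_i^\pm$ vanishes almost everywhere outside $\{|u|>a_i\}$, a set of volume at most $r^2/a_i^2$. By (11), $B(u_i^\pm)\le Cr^2a_i^{-q-2}$.

Replace each $u_i^\pm$ by its nearest member of $\mathcal N_\lambda$. The total $L_2$ error is at most
$$\frac r8+2\sum_ia_i\Big(\frac{Cr^2a_i^{-q-2}}\lambda+e^{-\lambda}\Big)^{1/2}\le\frac r8+\frac{Cr^{1-q/2}}{\sqrt\lambda}+8e^{-\lambda/2}.$$
This is at most $r/4$ when $\lambda$ is a sufficiently large multiple of $r^{-q}$.

There are at most $C\log(2/r)$ layers. So the part of $\mathcal R_q(L)$ within distance $r$ of $f_0$ has an $r/2$-net in $\mathcal R_q(L)$ of logarithmic size $e^{Cr^{-q}}\log2d$. Start with $f_0=0$ and $r=1$, and halve $r$ until $r\le\varepsilon$. Summing the logarithmic sizes proves the second bound. ∎

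For the lower bounds we need exponentially many disjoint bumps that together fill a fixed fraction of the cube.

**Lemma 9.** *Let $k\ge1$ and $0<q\le2$. There are finitely many smooth functions $\psi_w:[0,1]^k\to[0,1]$ such that:*

- *their supports are disjoint, and each has volume at most $e^{-4k}$;*
- *the sets $\{\psi_w=1\}$ have total volume at least $1/8$;*
- *$|\nabla\psi_w|_q\le Ck^{1/q}$ everywhere.*

*If $1/2<q<1$, there is such a family with $|\nabla\psi_w|_q\le Ck$.*

*Proof.* Work on the flat torus $\mathbb R^k/\mathbb Z^k$, and put $R=e^{-6}\sqrt k$. A ball of radius $R$ has volume
$$v\le(2\pi eR^2/k)^{k/2}\le e^{-4k}.$$
Put $h=R/(2k)$. A ball centered at zero is a convex subset of $[-1/2,1/2]^k$. Hence a ball of radius $R-h$ has volume at least $(1-1/(2k))^kv\ge v/2$.

Choose $\lceil1/v\rceil$ independent uniform centers. Let $C_w$ be the set of points within $R-h$ of center $w$ and farther than $R$ from all other centers. The expected total volume of the $C_w$ is at least $\frac12(1-v)^{1/v}\ge\frac18$. Fix centers attaining this bound, and discard empty sets.

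The sets $C_w$ are at mutual distance at least $h$. Let $\psi_w$ be the mollification, at radius $h/8$, of
$$\mathrm{clip}\big(2-8\operatorname{dist}(x,C_w)/h\big).$$
It equals one on $C_w$ and is supported within $3h/8$ of $C_w$, hence inside the ball of radius $R$. Moreover $|\nabla\psi_w|_2\le8/h=C\sqrt k$. The inequality $|\cdot|_q\le k^{1/q-1/2}|\cdot|_2$ gives the first assertion.

Now let $1/2<q<1$ and $\gamma=q/(1-q)>1$. For a constant $A$, define on the open cube
$$\Sigma(x)=\sum_{i=1}^k\Big((Akx_i)^{-\gamma}+(Ak(1-x_i))^{-\gamma}\Big).$$
For uniform $x$, the probability that some one of these $2k$ terms exceeds one is at most $2/A$. The expected sum of the terms not exceeding one is at most $2/(A(\gamma-1))$. So $\mathbb P(\Sigma\le1)\ge1/2$ if $A=A(q)$ is large.

Let $\psi=\chi(\Sigma)$, where $\chi$ is smooth with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Then $\psi$ has compact support in the open cube. Since $(\gamma+1)q=\gamma$, on this support
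$$|\nabla\psi|_q^q\le Ck^q\,\Sigma\le2Ck^q .$$
Tile the cube with $55^k$ rescaled copies of $\psi$, and note that $55>e^4$. ∎

**Theorem 10.** *Fix $L>0$, and let $d\ge\max(4,\log n)$. The following hold with constants independent of $n$ and $d$.*

*(a) Under A1, for $1\le q<2$ and $0<\beta\le1$,*
$$\inf_{\hat f}\sup_{f\in\mathcal B_q^\beta(L)}\mathbb E\|\hat f-f\|_1\asymp\Lambda^{-1/q}.$$

*(b) For $1/2<q<2$, put $\bar q=\max(q,1)$. Under A1 and A2 respectively,*
$$\inf_{\hat f}\sup_{f\in\mathcal D_q(L)}\mathbb E\|\hat f-f\|_1\asymp\Lambda^{-1/\bar q},\qquad\inf_{\hat f}\sup_{f\in\mathcal R_q(L)}\mathbb E\|\hat f-f\|_2^2\asymp\Lambda^{-2/\bar q}.$$

*The upper bounds hold for every $d\ge1$.*

*Proof.* **Upper bounds.** By the inclusions after Definition 2, it suffices to treat $\mathcal B^\beta_q(L)$ and $\mathcal R_q(L)$ with $q\ge1$. The bounds are trivial when $\Lambda$ is below a constant.

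Otherwise choose $\varepsilon=(2C/\Lambda)^{1/q}\le1$, with $C$ from Lemma 8. The entropy divided by $n$ is then at most
$$\frac{e^{\Lambda/2}\log2d}n=\frac{e^{\Lambda/2}}{e^\Lambda-2}\le Ce^{-\Lambda/2}.$$
Apply (1) and (2).

**Lower bounds.** Put $k=\lceil\Lambda/4\rceil$. Since $\Lambda\le d+\log3$ and $d\ge4$, we have $k\le d/2$. Also $ne^{-4k}\le\log2d$.

Take the family of Lemma 9 with $|\nabla\psi_w|_q\le Ck^{1/\bar q}$. For each $w$, choose
$$\omega_w=(s_w,j_w)\in\{-1,1\}\times\{k+1,\dots,d\}$$
independently and uniformly. Define
$$f_\omega(x)=1+\varepsilon\sum_ws_w\,\psi_w(x_1,\dots,x_k)\,(x_{j_w}-\tfrac12),\qquad\varepsilon=ck^{-1/\bar q}\le\tfrac14 .$$
Each $f_\omega$ is a density bounded below by $1/2$. The supports of the $\psi_w$ are disjoint, so $f_\omega\in\mathcal D_q(L)$ when $c$ is small.

Fix all parameters except $\omega_w$. There remain at least $d$ hypotheses. Their pairwise divergences, for the whole sample, are at most
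$$2n\varepsilon^2e^{-4k}\le\tfrac14\log d .$$
By Fano's inequality, every estimator of $\omega_w$ errs with probability at least $1/4$.

On $Z_w=\{\psi_w=1\}\times[0,1]^{d-k}$, the function $f_\omega$ depends only on $\omega_w$. Distinct values of $\omega_w$ give functions at $L_1(Z_w)$ distance at least $\varepsilon\operatorname{vol}(Z_w)/3$. Decoding $\omega_w$ from $\hat f$ by minimum distance on $Z_w$, we get
$$\sup_\omega\mathbb E\|\hat f-f_\omega\|_1\ge\sum_w\frac14\cdot\frac{\varepsilon\operatorname{vol}(Z_w)}6\ge c\Lambda^{-1/\bar q}.$$
This proves the lower bound for $\mathcal D_q(L)$, and hence for (a).

Under A2, use the functions $f_\omega-1\in\mathcal R_q(L)$. The same divergence bound holds, and $\mathbb E\|\hat f-f\|_2^2\ge(\mathbb E\|\hat f-f\|_1)^2$. ∎

## 5 Further Results

We report no experiments. This section records a consequence for learning and examines the two ends of the range of $q$.

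**Corollary 11.** *Let $I\ge1$ and $0<\varepsilon<1$. The Boolean functions on $N$ bits with total influence at most $I$ have an $\varepsilon$-net, in probability of disagreement, of logarithmic size at most $e^{CI/\varepsilon}\log2N$. With uniform inputs and arbitrary binary labels, $e^{CI/\varepsilon}\log2N$ examples suffice for expected excess error at most $\varepsilon$ over this class. The constant $C$ is absolute.*

*Proof.* Such a function $u$, with values in $\{0,1\}$, has $I_1(u)\le I$. Theorem 6 with $\lambda=8I/\varepsilon$ gives squared error at most $\varepsilon/4$. Rounding at $1/2$ gives disagreement at most $\varepsilon$.

For learning, minimize the empirical error over an $\varepsilon/2$-net. Hoeffding's inequality bounds the expected excess error by $\varepsilon/2+C\sqrt{\log(2|\mathcal N|)/n}$. ∎

For small fixed $\varepsilon$ and $N\ge I$, the exponent has the right order, because the class contains every function of $\lfloor I\rfloor$ given variables.

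**Proposition 12.** *Under A1, the minimax $L_1$ risk over $\mathcal D_2(L)$ is at least $c$ whenever $d\ge Cn$.*

*Proof.* By the Varshamov–Gilbert bound, there are $e^{cd}$ vectors $w\in\{-1,1\}^d$ at mutual Hamming distance at least $d/4$. With $\varepsilon=\min(L,1/2)$, put
$$f_w(x)=1+\varepsilon\sin\Big(d^{-1/2}\sum_iw_i(x_i-\tfrac12)\Big).$$
By symmetry $f_w$ is a density, and it belongs to $\mathcal D_2(L)$.

For $w\ne w'$, split the normalized sum into the part $U$ where the signs agree and the part $V$ where they differ. Then $|f_w-f_{w'}|=2\varepsilon|\cos U\sin V|$. Under the uniform measure, $U$ and $V$ are independent, and
$$\mathbb EU^2\le\tfrac1{12},\qquad\tfrac1{48}\le\mathbb EV^2\le\tfrac1{12},\qquad\mathbb EV^4\le3(\mathbb EV^2)^2 .$$
The bounds $|\cos U|\ge1-U^2/2$ and $|\sin V|\ge V^2-V^4/3$ give $\|f_w-f_{w'}\|_1\ge c$. The divergences are at most $2n$, so Fano's inequality applies. ∎

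For $0<q\le1/2$ our bounds do not match. Using the first family of Lemma 9 in the proof of Theorem 10 shows that, for $d\ge\max(4,\log n)$, the minimax $L_1$ risk over $\mathcal D_q(L)$ lies between $c\Lambda^{-1/q}$ and $C\Lambda^{-1}$. In particular, no $q>0$ gives a rate polynomial in $n/\log 2d$.

## 6 Conclusions

For $1\le q<2$, $0<\beta\le1$ and $d\ge\max(4,\log n)$, the minimax $L_1$ rate over the Besov class is governed by $q$ and does not depend on $\beta$. The dimension enters only through $n/\log 2d$, while the required sample size is exponential in $\varepsilon^{-q}$. The same rate holds under a pointwise $\ell_q$ bound on the gradient. The upper bounds rest on the subadditivity of local convex aggregation, which gives the entropy exponent $O(I)$ without a bound on Fourier sparsity.

Several questions remain open. We do not know the exact rate for $0<q\le1/2$, and we have not treated smoothness above one. Our estimators search exhaustively over nets that depend on the class parameters. It would be valuable to know whether a single convex program, such as the group lasso suggested by Ganti and Gray, can attain the same rates.

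## References

Austin, T. (2016). On the failure of concentration for the $\ell^\infty$-ball. *Israel Journal of Mathematics*.

Benjamini, I., Ellis, D., Friedgut, E., Keller, N., & Sen, A. (2016). Juntas in the $\ell^1$-grid and Lipschitz maps between discrete tori. *Random Structures & Algorithms*.

Bourgain, J., Kahn, J., Kalai, G., Katznelson, Y., & Linial, N. (1992). The influence of variables in product spaces. *Israel Journal of Mathematics*.

Bourgain, J., & Kalai, G. (1997). Influences of variables and threshold intervals under group symmetries. *Geometric and Functional Analysis*.

Charikar, M., Chekuri, C., Goel, A., Guha, S., & Plotkin, S. (1998). Approximating a finite metric by a small number of tree metrics. *FOCS*.

Devroye, L., & Lugosi, G. (2001). *Combinatorial methods in density estimation*. Springer.

Donoho, D., Johnstone, I., Kerkyacharian, G., & Picard, D. (1996). Density estimation by wavelet thresholding. *Annals of Statistics*.

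Eskenazis, A., & Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. *STOC*.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*.

Friedgut, E., & Kalai, G. (1996). Every monotone graph property has a sharp threshold. *Proceedings of the AMS*.

Frieze, A., & Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*.

Ganti, R., & Gray, A. (2011). CAKE: Convex adaptive kernel density estimation. *AISTATS*.

Jeong, S., & Ročková, V. (2023). The art of BART: Minimax optimality over nonhomogeneous smoothness in high dimension. *JMLR*. arXiv:2008.06620.

Kelman, E., Kindler, G., Lifshitz, N., Minzer, D., & Safra, M. (2020). Towards a proof of the Fourier entropy conjecture? *Geometric and Functional Analysis*.

Kohler, M., Krzyżak, A., & Langer, S. (2022). Estimation of a function of low local dimensionality by deep neural networks. *IEEE Transactions on Information Theory*. arXiv:1908.11140.

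Liu, H., Lafferty, J., & Wasserman, L. (2007). Sparse nonparametric density estimation in high dimensions using the rodeo. *AISTATS*.

Lovett, S., Wu, K., & Zhang, J. (2020). Decision list compression by mild random restrictions. *STOC*.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Raskutti, G., Wainwright, M., & Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*.

Tsybakov, A. (2009). *Introduction to nonparametric estimation*. Springer.

Yang, Y., & Tokdar, S. (2015). Minimax-optimal nonparametric regression in high dimensions. *Annals of Statistics*, 43, 652–674.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*.
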